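# THE EXACT LIMIT OF FUSION FOR GAUSSIAN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fusion of Algorithms for Compressed Sensing (FACS) merges the support-sets found by several sparse recovery algorithms. Its squared error is at most a multiple of the signal energy missed by the merged set, plus a multiple of the noise energy. We find the smallest first multiple that any fusion rule can guarantee for all $K$-sparse signals when the second tends to zero. The setting is a typical $M\times N$ Gaussian matrix and white Gaussian noise of known variance, with $K\to\infty$, $K=N^{o(1)}$ and $M$ proportional to $K\ln N$. The answer is $(1+N^{4K/M})/2$. The lower bound needs only two participants and holds against rules with unlimited computing power. It shows that, at $M=2K\ln N$, every rule can be about 6.2 dB worse than the better participant. The matching rule is non-constructive. It allows any number of participants whose supports total at most $M$ indices, provided that they are run on measurements with a vanishing fraction of added noise.

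***Index Terms***— Compressed Sensing, Fusion, Minimax Lower Bounds, Oracle Inequalities, Gaussian Matrices

## 1. INTRODUCTION

When it is unclear which sparse recovery algorithm suits a signal, one can run several and combine their outputs. Ambat, Chatterjee and Hari [1] proposed FACS for this purpose, with scarce measurements in mind. Their Theorem 1 promises a gain over a participant only if the joint support-set misses sufficiently less energy than that participant does. The required margin could be an artefact of the proof, or of the least-squares (LS) steps in FACS.

We show that a margin is inherent in the problem, and we compute it for Gaussian matrices at subpolynomial sparsity. It grows exponentially in $K\ln N/M$, so it is largest where fusion is most needed. It is the same for two participants as for many.

*Relation to prior work:* FACS and its extensions [1, 2, 3] come with sufficient conditions based on restricted isometry. The sharpest such estimates that we know for its LS and pruning steps are in [4]. Their noise terms are proportional to the noise energy, and they do not limit what other rules can do. Aggregation of supports attains leading constant one when the error is measured on $\mathbf{Ax}$ [5, 6], whereas we measure it on $\mathbf x$, as in [1]. Cross validation [7] compares errors on $\mathbf x$ for a signal independent of the held-out rows. We ask for a guarantee that covers all signals with one matrix, again as in [1].

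The closest lower bound that we know is that of Cai and Guo [8], where undetectable, weakly correlated variables bias one regression coefficient under an unknown design covariance. We use the same mechanism inside a known matrix and combine it with a sparse direction that the matrix contracts. We then prove that nothing worse can happen. We know of no earlier determination of the optimal constant. Standard tools are credited where they are used.

## 2. COMPRESSED SENSING: BACKGROUND

A signal $\mathbf x\in\mathbb R^N$ with at most $K$ non-zero entries is observed through

$$\mathbf b=\mathbf{Ax}+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_M).\tag{1}$$

The matrix $\mathbf A$ has independent $\mathcal N(0,1/M)$ entries. It is drawn once and then fixed. Throughout,

$$K\to\infty,\qquad \frac{\ln K}{\ln N}\to0,\qquad \frac{2K\ln N}{M}\to\rho\in(0,\infty).\tag{2}$$

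In particular, $M=N^{o(1)}$ and $K\ln M=o(M)$. We put

$$\Lambda^*=\frac{1+e^{2\rho}}2,\qquad \theta=1-e^{-2\rho},\qquad \psi(g)=g-1-\ln g\ \ge0 .$$

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts non-zero entries, $\mathbf a_j$ is column $j$ of $\mathbf A$, and $\mathbf e_j$ is a coordinate vector. The vector $\mathbf x_{\mathcal T}$ equals $\mathbf x$ on $\mathcal T$ and zero elsewhere. We write $\Pi_{\mathbf u}=\mathbf I-\mathbf{uu}^T$. "With high probability" (w.h.p.) means with probability tending to one over $\mathbf A$.

## 3. FUSION FRAMEWORK

Participant $i$ returns a $K$-sparse estimate $\hat{\mathbf x}_i$ with support-set $\hat{\mathcal T}_i$. As in [1], let $\Gamma=\bigcup_i\hat{\mathcal T}_i$, assume $R=|\Gamma|\le M$, and let $\eta_i=\|\mathbf x_{\Gamma^c}\|/\|\mathbf x_{\hat{\mathcal T}_i^c}\|$. If $\mathbf A$ has restricted isometry constant $\delta<1$ of order $R+K$, the proof in [1] gives

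$$\|\mathbf x-\hat{\mathbf x}_{\rm FACS}\|\le\frac{(1+\delta)\|\mathbf x_{\Gamma^c}\|+3\|\mathbf w\|}{(1-\delta)^2}.\tag{3}$$

Since $\|\mathbf x_{\Gamma^c}\|\le\eta_i\|\mathbf x-\hat{\mathbf x}_i\|$, a squared error of $\Lambda\|\mathbf x_{\Gamma^c}\|^2$ means a gain of at least $1/(\Lambda\eta_i^2)$ over participant $i$ in Signal-to-Reconstruction-Error Ratio (SRER).

A *fusion rule* is any estimator, possibly randomized, that uses $\mathbf A$, $\mathbf b$, $K$, $\sigma$ and the participants' outputs. Its output need not be sparse. Exhaustive search ignores the participants and already has squared error $O(\|\mathbf w\|^2)$; see (10) below. We therefore ask for a noise term of smaller order. We first treat $\Gamma$ as given, and return to participants that depend on $\mathbf b$ in Corollary 1.

**Definition 1.** *A constant $\Lambda$ is achievable if, for some $\epsilon_N\to0$, the following holds w.h.p. For every $\sigma>0$ and every $\Gamma$ with $|\Gamma|\le M$, some rule satisfies*

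$$\mathbb E_{\mathbf w}\|\mathbf x-\hat{\mathbf x}\|^2\le\Lambda\|\mathbf x_{\Gamma^c}\|^2+\epsilon_NM\sigma^2\quad\text{for all $K$-sparse }\mathbf x.\tag{4}$$

Theorems 1 and 2 show that the least achievable constant is $\Lambda^*$. By scaling, we take $\sigma=1$ in their proofs.

### 3.1. A Lower Bound for Every Fusion Rule

**Theorem 1.** *Assume (2), and fix $\Lambda<\Lambda^*$ and $\eta\in(0,1]$. There is $c=c(\rho,\Lambda)>0$ such that, w.h.p., for every $\sigma>0$ there are two $K$-sparse vectors $\hat{\mathbf x}_1,\hat{\mathbf x}_2$ with the following property. If the participants always return these vectors, then for every fusion rule there are a $K$-sparse $\mathbf x$ and $i\in\{1,2\}$ with $\eta_i=\eta$, $\|\mathbf x_{\Gamma^c}\|=\eta\|\mathbf x-\hat{\mathbf x}_i\|$, and*

$$\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2\ge\Lambda\|\mathbf x_{\Gamma^c}\|^2+cM\sigma^2 .$$

For $\eta=1$, the fused error exceeds $\Lambda$ times the error of the better participant. The construction has two steps.

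1. *Contraction:* Part of the sparsity is spent on two estimates whose difference is shrunk by $\mathbf A$.
2. *Masking:* The rest is spent on undetectable atoms that cancel what remains of this difference in the measurements.

For the first step, take $L$ disjoint blocks of $B_0=\lfloor N/(2L)\rfloor$ indices among the first $N/2$. Let $\mathcal S$ be the set of unit vectors with one entry $L^{-1/2}$ in each block.

**Lemma 1.** *Let $L/K\to\ell\in(0,2]$, and fix $g\in(0,1)$ with $\psi(g)<\rho\ell$. Then w.h.p. $\min_{\mathbf h\in\mathcal S}\|\mathbf{Ah}\|^2\le g+o(1)$.*

*Proof:* We combine a second moment bound with concentration, as in [9]. Let $Y$ count the $\mathbf h\in\mathcal S$ with $\|\mathbf{Ah}\|^2\le g$. Cramér's theorem for chi-square variables gives $\mathbb EY=B_0^Le^{-M\psi(g)/2+o(M)}$. By (2), eventually $B_0^L\ge e^{M\psi(g)/2}$.

Let $\langle\mathbf h,\mathbf h'\rangle=q\in[0,1]$. For $\lambda>0$, Chernoff's bound gives

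$$\Pr\{\|\mathbf{Ah}\|^2+\|\mathbf{Ah}'\|^2\le2g\}\le e^{\lambda gM}\big[(1+\lambda(1+q))(1+\lambda(1-q))\big]^{-M/2}.$$

Put $\lambda_0=1/g-1$, $\lambda=\lambda_0/(1+q)$ and $z=(1-q)/(1+q)$. The right side becomes $e^{-M(F(1)+F(z))/2}$, where $F(z)=\ln(1+\lambda_0z)-\lambda_0gz$. Here $F(0)=0$, $F(1)=\psi(g)$, and

$$\frac{F'(z)}{1-z}=\frac{\lambda_0^2}{(1+\lambda_0)(1+\lambda_0z)}$$

is decreasing. So $F$ is a concave function of $1-(1-z)^2$, and

$$F(z)\ge\Big(1-\frac{4q^2}{(1+q)^2}\Big)\psi(g)\ge(1-q)\psi(g).$$

At most $\binom Lj B_0^{2L-j}$ pairs have $q=j/L$. Hence

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le e^{o(M)}\sum_{j=0}^L\binom Lj\big(B_0^{-L}e^{M\psi(g)/2}\big)^{j/L}\le2^Le^{o(M)},$$

so $\Pr\{Y>0\}\ge e^{-o(M)}$. By Gaussian concentration, $\min_{\mathcal S}\|\mathbf{Ah}\|$ deviates from its mean by more than $t$ with probability at most $2e^{-Mt^2/2}$. Its mean is therefore at most $\sqrt g+o(1)$, and the claim follows. ∎

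*Proof of Theorem 1:* Take $g=e^{-2\rho}$, so that $\psi(g)=2\rho-\theta$ and $1+\theta/(2g)=\Lambda^*$. Choose $0<k<\theta/(2\rho)$ and $0<\gamma<1$ with

$$1+\gamma\rho k/g>\Lambda.\tag{5}$$

Put $K_2=\lfloor kK\rfloor$ and $K_1=K-K_2-2$.

*Contraction.* Since $\psi(g)<2\rho(1-k)$, Lemma 1 applies with $L=2K_1$. It gives a unit vector $\mathbf h$, determined by the first $N/2$ columns, with $\|\mathbf{Ah}\|^2\le g+o(1)$. Split $\mathbf h=\mathbf h_1+\mathbf h_2$ into $K_1$-sparse vectors with disjoint supports. Let $\mathbf u=\mathbf{Ah}/\|\mathbf{Ah}\|$.

*Masking.* Put

$$\alpha=\sqrt{2\gamma\ln N/M},\qquad\beta=(1-\gamma)/8,\qquad B=\lceil N^{4\beta}\rceil,\qquad\mu^2=\beta\ln N.$$

Each remaining column independently satisfies $\langle\mathbf a_j,\mathbf u\rangle\in[\alpha,\alpha+M^{-2}]$ with probability $N^{-\gamma-o(1)}$. So w.h.p. we can form $K_2$ disjoint blocks of $B$ such columns, looking only at these inner products. The projections $\Pi_{\mathbf u}\mathbf a_j$ of the selected columns remain independent $\mathcal N(\mathbf 0,\Pi_{\mathbf u}/M)$ vectors.

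Let $\boldsymbol\xi$ have one entry $\mu$ in each of these blocks, at independent uniform positions. Put $S=\|\boldsymbol\xi\|^2=K_2\mu^2$ and $a=K_2\mu\alpha/\|\mathbf{Ah}\|$. Then

$$S/M\to\beta k\rho/2,\qquad a^2\ge(\gamma\rho k/g-o(1))S.\tag{6}$$

Take two unused indices $j_1,j_2$, let $p=\sqrt{S(\eta^{-2}-1)}$, and define

$$\hat{\mathbf x}_1=2a\mathbf h_1+p\mathbf e_{j_1},\qquad\hat{\mathbf x}_2=-2a\mathbf h_2+p\mathbf e_{j_2},$$

$$\mathbf x^\pm=\mathbf x^0\pm(a\mathbf h-\boldsymbol\xi),\qquad\mathbf x^0=a(\mathbf h_1-\mathbf h_2)+p(\mathbf e_{j_1}+\mathbf e_{j_2}).$$

The signals $\mathbf x^\pm$ are $K$-sparse, and $\|\mathbf x^\pm_{\Gamma^c}\|^2=S$. Take $i=1$ for $\mathbf x^+$ and $i=2$ for $\mathbf x^-$. Then $\|\mathbf x-\hat{\mathbf x}_i\|^2=\|\mathbf x_{\hat{\mathcal T}_i^c}\|^2=S/\eta^2$, as required. We now bound the error averaged over $\boldsymbol\xi$ and a uniform sign.

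*The sign is hidden.* Let $s=S/M$. Let $Q_{\mathbf A}$ be the density of $\Pi_{\mathbf u}(\mathbf A\boldsymbol\xi+\mathbf w)$ on $\mathbf u^\perp$ for fixed $\mathbf A$, and let $Q$ be the density of $\mathcal N(\mathbf 0,(1+s)\Pi_{\mathbf u})$. We use the usual chi-square calculation for sparse regression, as in [10]. Let $\phi_v$ be the $\mathcal N(0,v)$ density. If $G,G'$ are centred and jointly Gaussian, with variance $s$ and correlation $q\ge0$, then

$$\int\frac{\mathbb E[\phi_1(y-G)\phi_1(y-G')]}{\phi_{1+s}(y)}\,dy=\frac{1+s}{1+s-qs}\le e^{qs}.$$

Two independent copies of $\boldsymbol\xi$ share $J\sim\mathrm{Bin}(K_2,1/B)$ positions, which gives $q=J/K_2$. Averaging over the projected columns,

$$\mathbb E\int\frac{Q_{\mathbf A}^2}{Q}\le\mathbb Ee^{\mu^2J}\le\exp(KN^\beta/B)\to1.$$

So w.h.p. $Q_{\mathbf A}$ is within $o(1)$ of the symmetric density $Q$ in total variation. The component of $\mathbf A(a\mathbf h-\boldsymbol\xi)$ along $\mathbf u$ has magnitude at most $K_2\mu M^{-2}=o(1)$, and $\Pi_{\mathbf u}\mathbf{Ah}=\mathbf 0$. The laws of $\mathbf b$ under the two signs are therefore within $o(1)$ in total variation. On $\operatorname{supp}\mathbf h$ the two signals are at distance $2a$. Every rule thus has average squared error at least $(1-o(1))a^2$ on these coordinates.

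*The masking atoms are hidden.* Reveal the sign and all blocks of $\boldsymbol\xi$ but one. The data reduce to $\mu\mathbf a_j+\mathbf w$, with $j$ uniform in that block. If $\pi_j$ are the posterior probabilities, the least mean squared error on the block is

$$\mu^2\Big(1-\mathbb E\sum_j\pi_j^2\Big)\ge\mu^2\big(1-\mathbb E\max_j\pi_j\big).$$

Let $L_j$ be the likelihood ratio of position $j$ against pure noise, and let $\mathbb E_0$ be expectation under pure noise. W.h.p. all columns have $\|\mathbf a_j\|^2\le2$, so $\mathbb E_0L_j^2=e^{\mu^2\|\mathbf a_j\|^2}\le N^{2\beta}$. Hence

$$\mathbb E\max_j\pi_j=\frac1B\,\mathbb E_0\max_jL_j\le\frac1B\Big(\sum_j\mathbb E_0L_j^2\Big)^{1/2}\le N^{-\beta}.$$

The $K_2$ blocks contribute at least $(1-o(1))S$.

The two sets of coordinates are disjoint, so the average error is at least $(1-o(1))(a^2+S)$. By (5) and (6), this exceeds $\Lambda S+cM$ for some $c>0$. Some signal has at least the average error. ∎

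### 3.2. A Matching Guarantee

**Theorem 2.** *Under (2), the constant $\Lambda^*$ is achievable.*

The proof shows that every posterior distribution splits into a nearly known part and a diffuse part, as in the construction above. We need one property of $\mathbf A$ for each part. For $\mathbf u$ a unit vector or zero, put

$$\Psi_{\mathbf u}(\mathbf a)=\langle\mathbf u,\mathbf a\rangle^2+\psi(\|\Pi_{\mathbf u}\mathbf a\|^2).$$

Below, $C$ denotes constants depending only on $\rho$.

**Lemma 2.** *For each $\varepsilon\in(0,1)$ there is an integer $n$ such that, w.h.p., the inequality*

$$\Psi_{\mathbf u}(\mathbf{Az}/\|\mathbf z\|)\le\rho\|\mathbf z\|_0/K+\varepsilon\tag{7}$$

*holds in both of the following cases.*

*(a) $\mathbf u=\mathbf 0$, and $\mathbf z\neq\mathbf 0$ is any $2K$-sparse vector.*

*(b) $\mathbf u$ is any unit vector, and $\mathbf z\neq\mathbf 0$ is any $2K$-sparse vector vanishing on a set $\mathcal B(\mathbf u)$. This set depends only on $\mathbf A$ and $\mathbf u$, and $|\mathcal B(\mathbf u)|\le nK$.*

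*Proof:* Part (a) is the familiar union bound for restricted isometry constants (cf. [11]). We prove both parts together.

If $\Psi_{\mathbf u}(\mathbf a)\le2\rho+1$, then $\|\mathbf a\|\le C$ and $\|\Pi_{\mathbf u}\mathbf a\|\ge1/C$. So there is $\nu=\nu(\rho,\varepsilon)<1/2$ such that, at these points, moving $\mathbf a$ by at most $2C\nu$ and a unit $\mathbf u$ by at most $\nu$ raises $\Psi$ by at most $\varepsilon/2$.

For each $\mathcal T$ with $1\le|\mathcal T|\le2K$, fix a $\nu$-net of the unit sphere of $\mathbb R^{\mathcal T}$ with at most $(3/\nu)^{|\mathcal T|}$ points. Call $\mathcal T$ *$\mathbf u$-bad* if some net point $\mathbf z$ has $\Psi_{\mathbf u}(\mathbf{Az})>\rho|\mathcal T|/K+\varepsilon/2$. If $\mathcal T$ is not $\mathbf u$-bad, the submatrix $\mathbf A_{\mathcal T}$ has operator norm at most $2C$. Then (7) holds for every $\mathbf z$ with support $\mathcal T$, both at $\mathbf u$ and at all unit vectors within $\nu$ of $\mathbf u$.

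For fixed unit $\mathbf z$ and $\mathbf u$, the variables $\langle\mathbf u,\mathbf{Az}\rangle\sim\mathcal N(0,1/M)$ and $M\|\Pi_{\mathbf u}\mathbf{Az}\|^2\sim\chi^2_{M-1}$ are independent. Direct integration and Stirling's formula give $\mathbb E\exp\{\frac{M-2}2\Psi_{\mathbf u}(\mathbf{Az})\}=O(M)$. The same holds for $\mathbf u=\mathbf 0$. By Markov's inequality and (2), for large $N$,

$$\sum_{\mathcal T}\Pr\{\mathcal T\text{ is $\mathbf u$-bad}\}\le\sum_{L\le2K}(3N/\nu)^L\,O(M)\,e^{-\frac{M-2}2(\rho L/K+\varepsilon/2)}\le e^{-\varepsilon M/5}.$$

This proves (a).

Disjoint sets are bad independently. So $n_0$ pairwise disjoint $\mathbf u$-bad sets exist with probability at most $e^{-n_0\varepsilon M/5}$. Take $n_0>5\ln(3/\nu)/\varepsilon$, and apply a union bound over a $\nu$-net of the unit sphere of $\mathbb R^M$. W.h.p., for each net point, a maximal disjoint family of bad sets covers at most $2n_0K$ indices. By maximality, these indices meet every bad set. Let $\mathcal B(\mathbf u)$ be this index set for the net point nearest to $\mathbf u$, and let $n=2n_0$. ∎

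The constant $\Lambda^*$ comes from two scalar inequalities.

**Lemma 3.** *If $g>0$ and $\psi(g)\le2\rho-s$, then*

$$1/g\le e^{2\rho+1-s/\theta}.\tag{8}$$

*If $X\ge0$, $W,S>0$ and $X+S\psi(W/S)\le rS$, then*

$$e^{-r/\theta}(2X/\theta+W)\le2\sqrt{SW/e}.\tag{9}$$

*Proof:* Put $z=1+\ln(ge^{2\rho})\le ge^{2\rho}$. Then $s\le z-g\le\theta z$, which is (8).

For (9), put $T=2X/\theta+W$. Since $\theta<1$ and $\psi\ge0$,

$$\frac r\theta\ge\frac X{\theta S}+\psi\Big(\frac WS\Big)=\frac T{2S}+\frac W{2S}-1-\ln\frac WS.$$

Using $ze^{-z}\le1/e$ twice, we get $Te^{-r/\theta}\le2We^{-W/(2S)}\le2\sqrt{SW/e}$. ∎

*Proof of Theorem 2:* Fix $\varepsilon$, a matrix as in Lemma 2, and $\Gamma$. Let $\mathbf x$ have any finitely supported prior on $K$-sparse vectors. Steps 1–5 bound the Bayes risk, uniformly in $\Gamma$ and the prior, for large $N$.

*Step 1: Choice of noise level.* Let $m(t)$ be the least mean squared error for estimating $\mathbf{Ax}$ at noise variance $1/t$. It is non-increasing, and $m(1/2)\le2M$. With $\tau=1/(2\lceil1/\varepsilon\rceil)$, some $t\in[1/2,1-\tau]$ therefore has $m(t)-m(t+\tau)\le2\varepsilon M$. Adding noise cannot reduce the Bayes risk, so we may assume that $\mathbf w$ has variance $1/t$. Put $\mathbf y=\mathbb E[\mathbf{Ax}\mid\mathbf b]$.

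Let $\tilde{\mathbf x}$ minimize $\|\mathbf b-\mathbf{Az}\|$ over $K$-sparse $\mathbf z$. Lemma 2(a) gives $\|\mathbf z\|/C\le\|\mathbf{Az}\|\le C\|\mathbf z\|$ for $2K$-sparse $\mathbf z$. Since $\|\mathbf A(\mathbf x-\tilde{\mathbf x})\|\le2\|\mathbf w\|$,

$$\|\mathbf x-\tilde{\mathbf x}\|\le C\|\mathbf w\|.\tag{10}$$

*Step 2: Decomposition of the signal.* We use an energy increment argument. Let $n'=n+\lceil1/\varepsilon\rceil$ and $\mathcal H_0=\Gamma\cup\operatorname{supp}\tilde{\mathbf x}$. For $l=0,1,\dots$, proceed as follows.

- Let $\mathbf h_l$ be $\mathbf x_{\mathcal H_l}$ with its entries rounded towards zero to integers.
- Let $\mathcal F_l$ be the $\sigma$-field generated by $\mathbf b,\mathbf h_0,\dots,\mathbf h_l$.
- Form $\mathcal H_{l+1}$ by adding the $n'K$ indices $j\notin\mathcal H_l$ with the largest $\mathbb E[x_j^2\mid\mathcal F_l]$.

By (10), $\mathbb E\|\mathbf x_{\mathcal H_0^c}\|^2\le CM$. So some non-random $l\le C/\varepsilon$ has $\mathbb E\|\mathbf x_{\mathcal H_{l+1}\setminus\mathcal H_l}\|^2\le\varepsilon M$. Fix this $l$ and write $\mathcal H,\mathcal F,\mathbf h$ without the subscript. Our estimate is $\hat{\mathbf x}=\mathbb E[\mathbf h\mid\mathbf b]$.

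Put $\mathbf v=\mathbf y-\mathbf{Ah}$ and $\mathbf u=\mathbf v/\|\mathbf v\|$, using a fixed unit vector if $\mathbf v=\mathbf 0$. Let $\mathcal B$ consist of $\mathcal B(\mathbf u)$ and the positions of the $\lceil1/\varepsilon\rceil K$ largest magnitudes of $\mathbf h-\hat{\mathbf x}$. This set is $\mathcal F$-measurable and has at most $n'K$ elements. Hence $\mathbb E\|\mathbf x_{\mathcal B\setminus\mathcal H}\|^2\le\varepsilon M$. Write

$$\mathbf x=\mathbf h+\boldsymbol\xi+\mathbf d,\qquad\boldsymbol\xi=\mathbf x_{(\mathcal H\cup\mathcal B)^c}.$$

Then $\mathbf d$ is $K$-sparse, $\|\mathbf h\|_0+\|\boldsymbol\xi\|_0\le K$, and

$$\|\boldsymbol\xi\|\le\|\mathbf x_{\Gamma^c}\|,\qquad\mathbb E\|\boldsymbol\xi\|^2\le CM,\qquad\mathbb E\|\mathbf d\|^2\le K+\varepsilon M\le2\varepsilon M.\tag{11}$$

*Step 3: $\mathcal F$ says little about $\mathbf{Ax}$.* For $j\le l$, the vector $\mathbf h_j$ differs from the rounded $\tilde{\mathbf x}$ in at most $2K$ positions. These lie in $\mathcal H_j$, a set of size $O(M)$ determined by $\mathbf b,\mathbf h_0,\dots,\mathbf h_{j-1}$. By (10), the differences are integers of magnitude at most $\lceil C\|\mathbf w\|\rceil+2$. This integer bound has mean $O(\sqrt M)$, and hence entropy $O(\ln M)$. Counting positions and values gives

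$$H:=H(\mathbf h_0,\dots,\mathbf h_l\mid\mathbf b)=O_\varepsilon(K\ln M)=o(M).$$

The I-MMSE identity [12] states that, for a square-integrable $\mathbf X$ and an independent standard Gaussian $\mathbf Z$, the derivative of $I(\mathbf X;\sqrt s\,\mathbf X+\mathbf Z)$ in $s$ is half the least mean squared error for $\mathbf X$. We use it in the spirit of [13]. Let $\mathbf b^+=\sqrt\tau\,\mathbf{Ax}+\mathbf Z$ and $m_{\mathcal F}=\mathbb E\|\mathbf{Ax}-\mathbb E[\mathbf{Ax}\mid\mathcal F]\|^2$. Then

$$\tfrac\tau2\,m(t+\tau)\le I(\mathbf x;\mathbf b^+\mid\mathbf b)\le H+I(\mathbf x;\mathbf b^+\mid\mathcal F)\le H+\tfrac\tau2\,m_{\mathcal F}.$$

Consequently,

$$\mathbb E\big\|\mathbb E[\mathbf{Ax}\mid\mathcal F]-\mathbf y\big\|^2=m(t)-m_{\mathcal F}\le3\varepsilon M.\tag{12}$$

Next, put $V=\mathbb E[\|\mathbf{Ax}-\mathbf y\|^2\mid\mathbf b]$ and use the identity

$$\|\mathbf{Ax}-\mathbf y\|^2=\|\mathbf w\|^2-\|\mathbf b-\mathbf y\|^2+2\langle\mathbf b-\mathbf y,\mathbf{Ax}-\mathbf y\rangle.$$

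Here $\|\mathbf w\|^2$ has standard deviation $O(\sqrt M)$, and $\mathbb E\|\mathbf b-\mathbf y\|^2\le2M$. Condition on $\mathcal F$, condition on $\mathbf b$, and subtract. By (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\big|\mathbb E[\|\mathbf{Ax}-\mathbf y\|^2\mid\mathcal F]-V\big|\le C\sqrt\varepsilon M.$$

Let $\mathbf f=\mathbf A\boldsymbol\xi-\mathbf v=(\mathbf{Ax}-\mathbf y)-\mathbf{Ad}$. Put $\bar{\mathbf f}=\mathbb E[\mathbf f\mid\mathcal F]$ and $V'=\mathbb E[\|\mathbf f\|^2\mid\mathcal F]$. With (11), the last two estimates give

$$\mathbb E\|\bar{\mathbf f}\|^2\le C\varepsilon M,\qquad\mathbb E|V'-V|\le C\sqrt\varepsilon M,\qquad\mathbb E\|\mathbf v\|^2\le CM.\tag{13}$$

*Step 4: The diffuse part.* Put $r=\rho(1-\|\mathbf h\|_0/K)+\varepsilon$ and $\omega=e^{-r/\theta}\le1$. Define

$$S=\mathbb E[\|\boldsymbol\xi\|^2\mid\mathcal F],\quad X=\mathbb E[\langle\mathbf u,\mathbf A\boldsymbol\xi\rangle^2\mid\mathcal F],\quad W=\mathbb E[\|\Pi_{\mathbf u}\mathbf A\boldsymbol\xi\|^2\mid\mathcal F].$$

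Apply Lemma 2(b) to $\boldsymbol\xi$ and multiply by $\|\boldsymbol\xi\|^2$. The function $S\psi(W/S)$, set to zero at the origin, is jointly convex. Jensen's inequality gives $X+S\psi(W/S)\le rS$, so (9) holds. (If $S=0$, both sides of (9) vanish.)

Since $\mathbf A\boldsymbol\xi=\mathbf v+\mathbf f$ and $\mathbf v=\|\mathbf v\|\mathbf u$, we have

$$W\le V',\qquad X=\|\mathbf v\|^2+2\langle\mathbf v,\bar{\mathbf f}\rangle+(V'-W).$$

Substitute these in (9), use $2/\theta\ge1$, and replace $V'$ by $V$. This gives

$$\omega\big(2\|\mathbf v\|^2/\theta+V\big)\le2\sqrt{SV/e}+Z,\tag{14}$$

where

$$Z=|V'-V|+2\sqrt{S|V'-V|}+4\|\mathbf v\|\|\bar{\mathbf f}\|/\theta.$$

By (11) and (13), $\mathbb EZ\le C\varepsilon^{1/4}M$.

Let $a_0,a_1,\bar S,\bar Z$ be the conditional means of $\omega,\ \omega\|\mathbf v\|^2,\ S,\ Z$ given $\mathbf b$. Average (14) given $\mathbf b$, using concavity of the square root, and multiply by $a_0\le1$. We obtain

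$$\frac{2a_0a_1}\theta\le2a_0\sqrt{V\bar S/e}-a_0^2V+\bar Z\le\frac{\bar S}e+\bar Z.\tag{15}$$

*Step 5: The nearly known part.* Let $(\mathbf h',\mathbf v',r',\omega')$ be a conditionally independent copy of $(\mathbf h,\mathbf v,r,\omega)$ given $\mathbf b$. Then $\mathbf A(\mathbf h-\mathbf h')=\mathbf v'-\mathbf v$. If $\mathbf h\ne\mathbf h'$, Lemma 2(a) gives

$$\psi\Big(\frac{\|\mathbf v-\mathbf v'\|^2}{\|\mathbf h-\mathbf h'\|^2}\Big)\le2\rho-(r+r'-3\varepsilon).$$

By (8),

$$\|\mathbf h-\mathbf h'\|^2\le e^{2\rho+1+3\varepsilon/\theta}\,\omega\omega'\|\mathbf v-\mathbf v'\|^2.$$

Given $\mathbf b$, the mean of $\omega\omega'\|\mathbf v-\mathbf v'\|^2$ is $2a_0a_1-2\|\mathbb E[\omega\mathbf v\mid\mathbf b]\|^2\le2a_0a_1$. Since $e^{2\rho}\theta/2=\Lambda^*-1$, inequality (15) yields

$$\mathbb E\|\mathbf h-\hat{\mathbf x}\|^2=\tfrac12\mathbb E\|\mathbf h-\mathbf h'\|^2\le e^{3\varepsilon/\theta}(\Lambda^*-1)\big(\mathbb E\|\boldsymbol\xi\|^2+e\,\mathbb EZ\big).\tag{16}$$

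Outside $\mathcal B$, each entry of $\mathbf h-\hat{\mathbf x}$ has square at most $\varepsilon\|\mathbf h-\hat{\mathbf x}\|^2/K$. As $\boldsymbol\xi$ is $K$-sparse and vanishes on $\mathcal B$,

$$|\langle\mathbf h-\hat{\mathbf x},\boldsymbol\xi\rangle|\le\sqrt\varepsilon\,\|\mathbf h-\hat{\mathbf x}\|\,\|\boldsymbol\xi\|.$$

Now expand $\mathbf x-\hat{\mathbf x}=(\mathbf h-\hat{\mathbf x})+\boldsymbol\xi+\mathbf d$. By (11) and (16),

$$\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2\le\Lambda^*\,\mathbb E\|\mathbf x_{\Gamma^c}\|^2+C\varepsilon^{1/4}M.\tag{17}$$

*Step 6: Removal of the prior.* This is the classical minimax argument [14], applied at the original noise level. With $C$ from (17), let $\mathcal C_{\mathbf x}$ be the set of estimators in $L^2(\mathcal N(\mathbf 0,\mathbf I_M);\mathbb R^N)$ whose risk at $\mathbf x$ is at most $\Lambda^*\|\mathbf x_{\Gamma^c}\|^2+2C\varepsilon^{1/4}M$.

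Risk is convex in the estimator, and (17) holds for every finitely supported prior. The separating hyperplane theorem therefore shows that any finitely many of the sets $\mathcal C_{\mathbf x}$ intersect. Each set is convex, and it is closed by Fatou's lemma. The set $\mathcal C_{\mathbf 0}$ is also bounded, hence weakly compact. So all the sets have a common element. Letting $\varepsilon\to0$ slowly with $N$ proves (4). ∎

We now return to participants that use the measurements.

**Corollary 1.** *Assume (2). There are $\kappa_N\to0$ and, w.h.p., a fusion rule with the following property. Draw an independent copy $\mathbf w'$ of the noise, and run any participants with $R\le M$ on $\mathbf b'=\mathbf b+\sqrt{\kappa_N}\,\mathbf w'$. Given their support-sets and $\mathbf w'$, the rule satisfies, for all $K$-sparse $\mathbf x$,*

$$\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2\le\Lambda^*\,\mathbb E\|\mathbf x_{\Gamma^c}\|^2+2\kappa_NM\sigma^2\le\Lambda^*\,\mathbb E\min_i\|\mathbf x-\hat{\mathbf x}_i\|^2+2\kappa_NM\sigma^2.$$

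*Proof:* We split the Gaussian observation in the standard way [15]. Take $\kappa_N=\sqrt{\epsilon_N}\le1$, with $\epsilon_N$ from Theorem 2. The vector $\mathbf b''=\mathbf b-\mathbf w'/\sqrt{\kappa_N}$ is independent of $\mathbf b'$, and hence of $\Gamma$. It follows (1) with variance $(1+1/\kappa_N)\sigma^2$. Condition on $\Gamma$ and apply Theorem 2 to $\mathbf b''$, noting that $\epsilon_N(1+1/\kappa_N)\le2\kappa_N$. ∎

The participants in Theorem 1 ignore the measurements, so the added noise does not affect them. Hence $\Lambda^*$ is optimal in both bounds of Corollary 1.

## 4. NUMERICAL VALUES AND COMPARISON

Up to the vanishing noise term, the best SRER gain that can be guaranteed over participant $i$ is $1/(\Lambda^*\eta_i^2)$. It exceeds one exactly when $\eta_i<1/\sqrt{\Lambda^*}$. The table evaluates these asymptotic formulas; it does not report simulations.

| $M/(K\ln N)$ | 1 | 2 | 4 | 8 | 32 |
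|---|---|---|---|---|---|
| $\Lambda^*$ | 27.8 | 4.19 | 1.86 | 1.32 | 1.07 |
| Worst-case loss against the best participant (dB) | 14.4 | 6.2 | 2.7 | 1.2 | 0.3 |
| Threshold on $\eta_i$ | 0.19 | 0.49 | 0.73 | 0.87 | 0.97 |

For comparison, the squared leading constant in (3) is $(1+\delta)^2/(1-\delta)^4$. Applying Lemma 5 of [4] to the steps of FACS improves it to $(1+\delta^2)/(1-\delta^2)^2$. Our Lemma 1, with $L=2K$, shows that $\delta\ge(2-o(1))\sqrt\rho$ as $\rho\to0$. For small $\rho$, these two constants are therefore at least about $1+12\sqrt\rho$ and $1+12\rho$, while the optimum is $1+\rho+O(\rho^2)$. Both earlier bounds also require $\delta<1$, whereas our theorems hold for every $\rho$.

## 5. CONCLUSIONS

For Gaussian matrices and noise in regime (2), the leading constant in the FACS guarantee can be lowered to $(1+N^{4K/M})/2$ with a vanishing noise term, and no fusion rule can lower it further. In particular, no rule can match the better of every two participants on all sparse signals.

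The lower bound is a worst-case statement: its signals and participants are built from the matrix. It does not contradict the average gains reported in [1]. Three questions remain open: whether an efficient rule attains $\Lambda^*$, whether the added noise in Corollary 1 can be removed, and what the constant is when $K$ is a fixed power of $N$.
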